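# Generalized Single-Hidden Layer Feedforward Networks Attain Full Capacity on All Inputs in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized single-hidden layer feedforward network (GSLFN) has $L$ random hidden nodes whose output weights are affine functions of the $n$-dimensional input. It has been claimed to learn $L(n+1)$ essentially arbitrary samples. That claim is false, and the known positive results exclude an unspecified null set of inputs. We prove that, for every infinitely differentiable non-polynomial activation, the GSLFN learns every set of $L(n+1)$ samples whose inputs are in general position. This holds with probability one under any density of the hidden parameters if the activation is real analytic, and under any density supported near a suitable point otherwise. The sample count and the class of activations are optimal. We also determine the exact rank of the augmented hidden-layer output matrix for arbitrary distinct inputs and two large classes of activations. One class consists of all smooth functions with no meromorphic extension to the complex plane, and the other contains the Gaussian.

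**Keywords:** single-hidden layer feedforward networks, polynomial output weights, memory capacity, general position, matroid union.

## 1 Introduction

How many samples a single-hidden layer feedforward network (SLFN) can fit exactly is a classical question. Tamura and Tateishi [1] fitted $N$ samples with about $N$ sigmoidal nodes. Huang *et al.* [2] proposed drawing the hidden nodes at random, although their statements for general smooth activations need correction [3]. Fewer nodes suffice when the inputs are in *general position*, meaning that every set of at most $n+1$ of them is affinely independent. Under this hypothesis, Baum [4] realized all binary labels with $\lceil N/n\rceil$ threshold nodes, and Bubeck *et al.* [5] realized all real labels with $4\lceil N/n\rceil$ ReLU nodes.

Wang *et al.* [6] introduced the GSLFN, which combines random hidden nodes with affine output weights. Their Theorem 3 asserts that its augmented hidden-layer output matrix $\mathbf G$ almost surely has rank $N$ when $N\le L(n+1)$, assuming only a smooth activation and distinct input coordinates. Collinear inputs refute this assertion (Section 3).

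The same matrix occurs in gated linear units [7] and as the Jacobian of an SLFN. For random inputs, Fiat *et al.* [7] and Montanari and Zhong [8] obtained full rank at the cost of logarithmic factors. The results closest to ours are those of Zhang *et al.* [9] and of Madden and Thrampoulidis [10]. In the bias-free setting, they obtain the optimal rank for analytic non-polynomial activations and *generic* inputs. The latter paper also treats polynomials and functions analytic near a single point. Here "generic" means outside the zero set of an unspecified analytic function that depends on the activation. These theorems therefore do not decide whether a given data set can be learned.

In this paper, we replace genericity by Baum's explicit hypothesis and remove analyticity. Our main result, Theorem 3, gives
$$\operatorname{rank}\mathbf G=\min\{N,L(n+1)\}$$
for all inputs in general position and every smooth non-polynomial activation. Theorems 2 and 4 drop general position as well, and give an exact rank formula for activations including softplus, arctangent, multiquadrics and the Gaussian. Two corollaries treat output weights of higher degree and standard SLFNs.

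The main step is to show that an unexpected loss of rank forces the activation to be meromorphic on $\mathbf C$. Entire activations are then reduced to the exponential, and activations with poles are handled by removing successive facets of the convex hull of the inputs.

Several tools come from elsewhere. The dominant-term argument for the exponential is an instance of Draisma's tropical method [11]. Mohammadi *et al.* [12] compare ranks of this kind with matroid unions in the setting of secant varieties. Complex poles of activations were used for network identifiability by Fefferman [13] and by Vlačić and Bölcskei [14].

## 2 Preliminaries

Let $(\mathbf x_k,\mathbf t_k)\in\mathbf R^n\times\mathbf R^m$, $k=1,\dots,N$, be samples with distinct inputs. Put
$$r=n+1,\qquad \mathbf v_k=(1,\mathbf x_k),\qquad \theta_i=(b_i,\mathbf a_i),$$
where $\mathbf a_i$ and $b_i$ are the input weights and bias of node $i$. No two of the vectors $\mathbf v_k\in\mathbf R^r$ are parallel. A standard SLFN with activation $g:\mathbf R\to\mathbf R$ has outputs
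$$\mathbf y_k=\sum_{i=1}^L\boldsymbol\beta_i\,g(\theta_i\cdot\mathbf v_k).\tag{1}$$
Throughout, $g$ is smooth, that is, infinitely differentiable.

For $S\subseteq\{1,\dots,N\}$, let $V(S)=\operatorname{span}\{\mathbf v_k:k\in S\}$. We call $S$ independent, or a basis, if its vectors are so. Define
$$\rho_L=\min_S\big(N-|S|+L\dim V(S)\big).\tag{2}$$

**Lemma 1** (matroid union theorem [15, Ch. 42]). For any finite family of vectors, $\rho_L$ is the largest total size of $L$ disjoint independent sets. □

In particular, $\rho_L=\min\{N,Lr\}$ for inputs in general position.

**Lemma 2** (Wiman–Valiron [16,17]). Let $g$ be entire and not a polynomial. Then there are $z_j,s_j\in\mathbf C$ such that $g(z_j+s_jw)/g(z_j)\to e^w$ for every $w\in\mathbf C$. □

The usual statement is that $g(z)\sim(z/z_R)^{\nu(R)}g(z_R)$ uniformly for $|z-z_R|\le R\,\nu(R)^{-2/3}$, as $R\to\infty$ outside a set of finite logarithmic measure. Here $z_R$ maximizes $|g|$ on $|z|=R$, and the central index $\nu(R)$ tends to infinity. Taking $s=z_R/\nu(R)$ gives Lemma 2.

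**Lemma 3.** A smooth function $F$ with a nonzero Taylor series at a point is nonzero almost everywhere in a neighbourhood of that point. A real analytic function on $\mathbf R^q$ that is not identically zero is nonzero almost everywhere.

*Proof.* Some derivative of $F$ is nonzero throughout a neighbourhood of the point. Each zero of $F$ there lies in one of the countably many smooth hypersurfaces $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$. In the analytic case this applies at every point. □

We call $g$ *meromorphic* if it is the restriction to $\mathbf R$ of a meromorphic function on $\mathbf C$. This includes entire functions. We call a formal power series *meromorphic* if it is the Taylor series at $0$ of a meromorphic function on $\mathbf C$ that is regular at $0$. The next lemma adapts the category argument of the Pringsheim–Boas theorem [18].

**Lemma 4.** If $g$ is smooth and not meromorphic, then its Taylor series at some $b_*\in\mathbf R$ is not meromorphic.

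*Proof.* Suppose that every Taylor series of $g$ is meromorphic. On each open interval where $g$ is real analytic, it then agrees with one meromorphic function. So it suffices to show that the closed set $E$ where $g$ fails to be analytic is empty.

Suppose not. All the Taylor series converge, so Baire's theorem applied to $E$ gives $C\ge1$ and an open interval $I$ meeting $E$ such that
$$|g^{(j)}(e)|\le C^{j+1}j!\qquad(e\in I\cap E,\ j\ge0).$$
We may assume that $I$ has length less than $1/(2C)$.

A point $z\in I\setminus E$ lies in a component $J$ of $\mathbf R\setminus E$ with an endpoint $e\in I\cap E$. On $J$, the function $g$ equals a meromorphic function $F$. Since $g$ is smooth, $F$ is regular at $e$ and has the same Taylor series there as $g$. Hence $|F|\le4C$ on the complex disc of radius $3/(4C)$ about $e$. Cauchy's estimate gives $|g^{(j)}(z)|\le(4C)^{j+1}j!$.

This bound now holds on all of $I$. Thus $g$ is analytic on $I$, a contradiction. □

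## 3 Generalized Single-Hidden Layer Feedforward Networks

The GSLFN of [6] replaces each constant $\boldsymbol\beta_i$ in (1) by an affine function of the input. For an array $h=(h_{ik})$, define
$$\mathbf G[h]=\begin{bmatrix}h_{11}\mathbf v_1^{\mathrm T}&\cdots&h_{L1}\mathbf v_1^{\mathrm T}\\ \vdots&&\vdots\\ h_{1N}\mathbf v_N^{\mathrm T}&\cdots&h_{LN}\mathbf v_N^{\mathrm T}\end{bmatrix}_{N\times Lr}.\tag{3}$$
The augmented hidden-layer output matrix $\mathbf G$ is obtained by setting $h_{ik}=g(\theta_i\cdot\mathbf v_k)$. Exact learning means solving $\mathbf G\mathbf W=\mathbf T$, where $\mathbf W$ holds the output coefficients and $\mathbf T$ the targets. This is possible for every $\mathbf T$ precisely when $\operatorname{rank}\mathbf G=N$.

The rows of (3) indexed by $S$ lie in $V(S)^L$. Hence, for every $h$,
$$\operatorname{rank}\mathbf G[h]\le\rho_L.\tag{4}$$
Collinear inputs therefore give rank at most $2L$, even when all their coordinates are distinct. This refutes Theorem 3 of [6] for $n\ge2$.

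When $N=Lr$, Laplace expansion along the column blocks gives
$$\det\mathbf G[h]=\sum_{\pi=(B_1,\dots,B_L)}\pm\prod_{i=1}^L\Big(\det(\mathbf v_k)_{k\in B_i}\prod_{k\in B_i}h_{ik}\Big),\tag{5}$$
where $\pi$ runs over the ordered partitions of $\{1,\dots,N\}$ into bases.

We specify the *admissible* hidden parameters as follows.

- If $g$ is real analytic, all of $\mathbf R^{Lr}$ is admissible.
- Otherwise, fix $b_*$ as in Lemma 4. The admissible parameters are those with $\|\mathbf a_i\|<\varepsilon$ and $|b_i-b_*|<\varepsilon$, for a sufficiently small $\varepsilon>0$. The point $b_*$ depends only on $g$, while $\varepsilon$ may also depend on the inputs and the network size.

A statement about almost all admissible parameters holds with probability one under every joint density on this region. Some restriction is unavoidable for smooth activations: if $g$ vanishes on an interval, then $\mathbf G=\mathbf 0$ on an open set of parameters.

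## 4 Main Results

A polynomial is *multi-affine* if it has degree at most one in each variable. Every minor of (3) is multi-affine in $h$, since $h_{ik}$ occurs only in row $k$, and linearly. We first show that multi-affine relations among the outputs of a node strongly restrict the activation. The proof uses Cauchy's method of majorants and the continuation argument familiar from classical addition theorems.

**Theorem 1.** Let $\gamma$ be a real formal power series in one variable, and let $\mathbf v_1,\dots,\mathbf v_N\in\mathbf R^r$ be nonzero and pairwise non-parallel. Suppose that
$$P\big(\gamma(\theta\cdot\mathbf v_1),\dots,\gamma(\theta\cdot\mathbf v_N)\big)=0\tag{6}$$
as a formal series in $\theta$, for some nonzero real multi-affine polynomial $P$. Then $\gamma$ is meromorphic.

*Proof.* Choose $P$ of least total degree. It is not constant, and we discard the variables that do not occur in it. By minimality, each series
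$$Q_k(\theta)=(\partial_kP)\big(\gamma(\theta\cdot\mathbf v_1),\dots,\gamma(\theta\cdot\mathbf v_N)\big)$$
is nonzero. Let $q_k$ be its lowest nonzero homogeneous part, let $d_k=\deg q_k$, and put $d=\max_kd_k$.

Set $\mathbf u_k=\mathbf v_k/\|\mathbf v_k\|$ and $\gamma_k(z)=\gamma(\|\mathbf v_k\|z)$. We have $|\mathbf u_j\cdot\mathbf u_k|<1$ for $j\ne k$. By perturbing and rescaling $\mathbf u_j$, we obtain a vector $\xi_j$ with $q_j(\xi_j)\ne0$ such that the numbers $c_{jk}=\xi_j\cdot\mathbf u_k$ satisfy
$$c_{jj}=1,\qquad |c_{jk}|<1\quad(k\ne j).$$

*Convergence.* As $M\to\infty$, the matrices
$$\mathbf A_M=\big(q_k(\xi_j)\,c_{jk}^{\,M-d_k}\big)_{j,k}$$
tend to an invertible diagonal matrix. Fix $M_0>2d$ such that the inverses $\mathbf A_M^{-1}$ exist and are uniformly bounded for $M\ge M_0$. Write $\gamma_k=U_k+R_k$, where $U_k$ is a polynomial of degree less than $M_0-d_k$ and
$$R_k(z)=\sum_{M\ge M_0}\alpha_{k,M}\,z^{M-d_k}.$$
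Substitute $\theta=t\xi_j$ in (6), and expand $P$ about $(U_k(c_{jk}t))_k$. This gives
$$0=\sum_{S\subseteq\{1,\dots,N\}}p_{j,S}(t)\prod_{k\in S}R_k(c_{jk}t)\tag{7}$$
with polynomials $p_{j,S}$. Every $R_k$ has order at least $M_0-d>d$. Therefore $p_{j,\{k\}}(t)\equiv Q_k(t\xi_j)$ modulo $t^{d+1}$, and so
$$p_{j,\{k\}}(t)=q_k(\xi_j)\,t^{d_k}+O(t^{d_k+1}).\tag{8}$$

Let $\Phi(t)=\sum_{M\ge M_0}\max_k|\alpha_{k,M}|\,t^{M-M_0}$, and write $\ll$ for coefficientwise domination in absolute value. Then $R_k(c_{jk}t)\ll t^{M_0-d_k}\Phi$.

For $M\ge M_0$, the leading terms displayed in (8) contribute the $j$th entry of $\mathbf A_M(\alpha_{k,M})_k$ to the coefficient of $t^M$ in (7). The term $S=\emptyset$ is a fixed polynomial. Every remaining term is dominated by a constant times $t^{M_0+1}\Phi^{|S|}/(1-t)$. For $|S|=1$ this follows from (8), and for $|S|\ge2$ from $2(M_0-d)>M_0$. Applying $\mathbf A_M^{-1}$ gives a constant $C>0$ with
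$$\Phi\ll\frac{C}{1-t}\big(1+t(1+\Phi)^N\big).\tag{9}$$

By the implicit function theorem, the corresponding equation $\Psi=C(1+t(1+\Psi)^N)/(1-t)$ has a solution analytic at $0$. Each coefficient on the right of (9) is a polynomial, with nonnegative coefficients, in the earlier coefficients of $\Phi$. Induction gives $\Phi\ll\Psi$. Hence $\gamma$ converges near $0$.

*Continuation.* Choose $j$ with $\|\mathbf v_j\|$ largest, and substitute $\theta=t\xi_j/\|\mathbf v_j\|$ in (6). The $j$th argument of $P$ becomes $\gamma(t)$. The others become $\gamma(\lambda_kt)$ with $|\lambda_k|\le\lambda$, for some $0<\lambda<1$.

The polynomial $P$ is affine in its $j$th variable, and the coefficient $Q_j(t\xi_j/\|\mathbf v_j\|)$ is not identically zero. Thus $\gamma(t)$ is a rational function of the $\gamma(\lambda_kt)$, $k\ne j$. If $\gamma$ is meromorphic on $|t|<R$, this identity extends it meromorphically to $|t|<R/\lambda$. Iteration extends it to $\mathbf C$. □

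This settles the rank problem for every activation that is not meromorphic.

**Theorem 2.** Let $g$ be smooth and not meromorphic. For arbitrary distinct inputs and every $L$, we have $\operatorname{rank}\mathbf G=\rho_L$ for almost all admissible hidden parameters.

*Proof.* By Lemma 1, there are disjoint independent sets $I_1,\dots,I_L$ of total size $\rho_L$. Setting $h_{ik}=1$ for $k\in I_i$, and $h_{ik}=0$ otherwise, gives a matrix (3) of rank $\rho_L$. So some minor $\Delta(h)$ of order $\rho_L$ is a nonzero multi-affine polynomial.

Let $\gamma$ be the Taylor series of $g$ at the point $b_*$ of Lemma 4. By Theorem 1, the $2^N$ series
$$F_S(\theta)=\prod_{k\in S}\gamma(\theta\cdot\mathbf v_k)$$
are linearly independent. So are the products $F_{S_1}(\theta_1)\cdots F_{S_L}(\theta_L)$, because their factors involve disjoint sets of variables. Hence $\Delta\big((\gamma(\theta_i\cdot\mathbf v_k))_{i,k}\big)\ne0$.

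This series is the Taylor series of the corresponding minor of $\mathbf G$ at $\mathbf a_i=\mathbf 0$, $b_i=b_*$. Lemma 3 and (4) finish the proof. □

Theorem 2 covers $\log(1+e^z)$, $\arctan z$, $(1+z^2)^{\pm1/2}$, and every smooth function that is not real analytic. We now come to the main theorem.

**Theorem 3.** Let $g$ be any smooth function that is not a polynomial, and let $\mathbf x_1,\dots,\mathbf x_N\in\mathbf R^n$ be any inputs in general position. Then, for every $L$ and almost all admissible hidden parameters,
$$\operatorname{rank}\mathbf G=\min\{N,\,L(n+1)\}.\tag{10}$$
In particular, if $N\le L(n+1)$, then with probability one $\mathbf G\mathbf W=\mathbf T$ is solvable for every $\mathbf T$.

*Proof.* By Theorem 2, we may assume that $g$ is meromorphic. By deleting inputs, or adding inputs while preserving general position, we may assume that $N=Lr$. By Lemma 3, it suffices to show that $\det\mathbf G$ does not vanish identically on $\mathbf R^{Lr}$.

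Suppose that it does. The complex parameters for which no $\theta_i\cdot\mathbf v_k$ is a pole form the complement of a locally finite union of complex hyperplanes. This set is connected and contains $\mathbf R^{Lr}$. Hence $\det\mathbf G=0$ at all such parameters.

*Case 1: $g$ is entire.* Choose $\mathbf u\in\mathbf R^n$ such that the numbers $\tau_k=\mathbf u\cdot\mathbf x_k$ are distinct, and order the inputs so that $\tau_1<\dots<\tau_N$. Fix $s>0$. With $z_j,s_j$ from Lemma 2, give node $l$ the complex affine argument $z_j+s_j\,s\,l\,(\mathbf u\cdot\mathbf x)$, for $l=1,\dots,L$. Dividing $\mathbf G$ by $g(z_j)$ and letting $j\to\infty$ yields
$$\det\mathbf G\big[(e^{\,sl\tau_k})_{l,k}\big]=0\qquad(s>0).$$

In (5), the term of $\pi$ is now a nonzero constant times $\exp\big(s\sum_l l\sum_{k\in B_l}\tau_k\big)$. By general position, the partition into consecutive blocks of size $r$ is a partition into bases. By the rearrangement inequality, it is the unique maximizer of the exponent. Its term dominates as $s\to\infty$, a contradiction.

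*Case 2: $g$ has a pole $z_0$.* Since $g$ is smooth and real on $\mathbf R$, the point $z_0$ is not real and $\bar z_0$ is a second pole. Among the poles other than $z_0$, choose a nearest one, $z_0+\delta$. Then $g$ is finite at $z_0+c\delta$ for $0<c<1$.

*Step 1: a partition of the inputs.* We split the indices into sets $A_1,\dots,A_L$ of size $n$ and single indices $k_1,\dots,k_L$. At the same time we find real affine functions $w_i$ satisfying
$$w_i(\mathbf x_k)=0\ \ (k\in A_i),\qquad w_i(\mathbf x_{k_i})=1,\qquad 0<w_i(\mathbf x_{k_j})<1\ \ (j>i).\tag{11}$$

We identify indices with their inputs, and let $S_1$ be the set of all of them. At stage $i$, the set $S_i$ has $(L-i+1)r$ points. By general position, its convex hull is full-dimensional, and each facet contains exactly $n$ points of $S_i$.

Let $A_i$ be the points of a facet. The facet is arbitrary for $i=1$ and is specified below for $i>1$. Let $w_i$ be the affine function that vanishes on $A_i$, is positive on $S_i\setminus A_i$, and has maximum $1$ on $S_i$. Put
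$$E_i=\{k\in S_i:w_i(\mathbf x_k)=1\}.$$
Choose any $k_i\in E_i$, and set $S_{i+1}=S_i\setminus(A_i\cup\{k_i\})$.

Let $i<L$. If $E_i\setminus\{k_i\}$ is nonempty, it is the set of maximizers of the nonconstant function $w_i$ on $S_{i+1}$. It therefore lies in a facet of the convex hull of $S_{i+1}$. So we can always choose $A_{i+1}\supseteq E_i\setminus\{k_i\}$.

For $j>i$, we then have $k_j\in S_{i+1}\setminus A_{i+1}$, and this set is contained in $S_i\setminus(A_i\cup E_i)$. This proves (11). General position also gives $w_i(\mathbf x_k)\ne0$ for every $k\notin A_i$.

*Step 2: the first pole.* Give node $i$ the complex affine argument
$$z_0+\epsilon+(\delta+\eta_i)\,w_i(\mathbf x).$$
The poles are discrete. Hence, for all sufficiently small $\eta_i\ne0$, none of the numbers $z_0+(\delta+\eta_i)w_i(\mathbf x_k)$ with $k\notin A_i$ is a pole. Fix such $\eta_1,\dots,\eta_L$. Then $\mathbf G$ is defined and singular for all small $\epsilon\ne0$.

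In column block $i$, replace the functions $1,x_1,\dots,x_n$ by the barycentric coordinates of the simplex $A_i\cup\{k_i\}$. This is an invertible column operation, and the coordinate belonging to $k_i$ is $w_i$.

Write $g(z_0+\epsilon)\sim\kappa\epsilon^{-\mu}$ with $\kappa\ne0$ and $\mu\ge1$. Multiply the column belonging to each $k\in A_i$ by $\epsilon^\mu$. As $\epsilon\to0$, this column tends to $\kappa$ times the $k$th unit vector. The column belonging to $k_i$ is zero in the rows $A_i$ and has a finite limit in the other rows. Expanding the limiting determinant along its $Ln$ unit columns shows that the $L\times L$ matrix
$$Y_{ij}=w_i(\mathbf x_{k_j})\;g\big(z_0+(\delta+\eta_i)\,w_i(\mathbf x_{k_j})\big)\tag{12}$$
is singular for all sufficiently small nonzero $\eta_1,\dots,\eta_L$.

*Step 3: the second pole.* Write $g(z_0+\delta+\eta)\sim\kappa'\eta^{-\mu'}$ with $\kappa'\ne0$ and $\mu'\ge1$. Row $i$ of (12) depends only on $\eta_i$. By (11) and the choice of $\delta$, as $\eta_i\to0$,
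$$\eta_i^{\mu'}Y_{ii}\to\kappa',\qquad \eta_i^{\mu'}Y_{ij}\to0\quad(j>i).$$
Multiply the first row by $\eta_1^{\mu'}$ and let $\eta_1\to0$. It follows that $(Y_{ij})_{i,j\ge2}$ is singular for all small nonzero $\eta_2,\dots,\eta_L$. Repeating this with $\eta_2,\dots,\eta_L$ in turn gives $\kappa'=0$, a contradiction. □

**Remark 1.** Theorem 3 is sharp in three respects.

- The matrix has only $L(n+1)$ columns, so no larger sample count is possible.
- If $g$ is a polynomial of degree $q$, every column consists of values of a polynomial of degree at most $q+1$. The rank is then at most $\binom{n+q+1}{n}$ for every $L$. Hence a smooth activation satisfies (10) for all $N$ and $L$ if and only if it is not a polynomial.
- If (10) holds for every subsample with $L=1$, then the inputs are in general position.

**Remark 2.** Theorem 2 does not extend to all non-polynomial activations. Take $g(z)=e^z$, $L=2$, and the six inputs $(\alpha,\beta)\in\mathbf Z_{\ge0}^2$ with $\alpha+\beta\le2$. They split into two triangles, so $\rho_2=6$. Let $Q(s,t)$ be the square of a nonzero affine function vanishing at the two points $(e^{a_{i1}},e^{a_{i2}})$. Since $Q$, $sQ_s$ and $tQ_t$ vanish at both points, the coefficient vector of $Q$ lies in the left kernel of $\mathbf G$. Thus $\operatorname{rank}\mathbf G\le5$. This is the classical defect of the Veronese surface.

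Growth or decay of an order different from that of the exponential restores the formula.

**Theorem 4.** Let $g$ be meromorphic. Suppose that, for some $\zeta\in\mathbf C\setminus\{0\}$, some real $c\ne0$, and some $p>0$ with $p\ne1$,
$$t^{-p}\log|g(t\zeta)|\to c\qquad(t\to+\infty).$$
Then, for arbitrary distinct inputs and every $L$, we have $\operatorname{rank}\mathbf G=\rho_L$ for almost all hidden parameters.

*Proof.* Keep only the inputs in $L$ disjoint independent sets of total size $\rho_L$, and complete each set to a basis using new, distinct inputs. By (4), it suffices to treat the resulting data. So assume that $N=Lr$ and that a partition into bases exists. As in Theorem 3, we need one complex parameter at which $\det\mathbf G\ne0$.

Let $\Omega=\{\theta\in\mathbf R^r:\theta\cdot\mathbf v_k>0\text{ for all }k\}$, a nonempty open convex set. For $\theta_1,\dots,\theta_L\in\Omega$, put
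$$\omega_{ik}=c\,(\theta_i\cdot\mathbf v_k)^p,\qquad \omega(\pi)=\sum_i\sum_{k\in B_i}\omega_{ik}.$$
At the parameters $s\zeta\theta_i$, the term of $\pi$ in (5) has modulus $\exp\big(s^p(\omega(\pi)+o(1))\big)$ as $s\to\infty$. It therefore suffices to choose the $\theta_i$ so that $\omega$ has a unique maximizer.

Call two partitions $\pi,\pi'$ *separated* if $V(B_i\setminus B_i')\ne V(B_i'\setminus B_i)$ for some $i$. For this $i$, the Hessian of $\omega(\pi)-\omega(\pi')$ with respect to $\theta_i$ is
$$cp(p-1)\Big(\sum_{k\in B_i\setminus B_i'}(\theta_i\cdot\mathbf v_k)^{p-2}\mathbf v_k\mathbf v_k^{\mathrm T}-\sum_{k\in B_i'\setminus B_i}(\theta_i\cdot\mathbf v_k)^{p-2}\mathbf v_k\mathbf v_k^{\mathrm T}\Big).$$
The two positive semidefinite sums have different ranges, so the Hessian is nonzero. By Lemma 3, we can fix the $\theta_i$ so that separated partitions have different weights.

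Suppose now that $\pi=(B_i)$ is one of several maximizers. We construct a maximizer separated from it, which is a contradiction. The construction uses the shortest-cycle argument of weighted matroid intersection [15, Ch. 41].

Let $i(j)$ be the block containing $j$. Let $C_{kj}$ be the coefficient of $\mathbf v_j$ in the expansion of $\mathbf v_k$ in the basis $B_{i(j)}$. If $i(k)\ne i(j)$ and $C_{kj}\ne0$, draw an arc $k\to j$ of weight $\omega_{i(j),k}-\omega_{i(j),j}$.

For another maximizer $(B_i'')$, each matrix $(C_{kj})$ with $k\in B_i''\setminus B_i$ and $j\in B_i\setminus B_i''$ is invertible. Choosing a nonzero term of each determinant gives a permutation of the moved indices along arcs, of total weight zero. So some directed cycle has nonnegative weight. Choose a shortest such cycle $\sigma$, with vertex set $K$ and weight $W\ge0$, and regard it as a permutation of $K$.

No other permutation $\tau$ of $K$ along arcs satisfies $i(\tau(k))=i(\sigma(k))$ for all $k$. Indeed, such a $\tau$ would also have weight $W$. For each $k$ with $\tau(k)\ne\sigma(k)$, close the arc $k\to\tau(k)$ by the path of $\sigma$ from $\tau(k)$ to $k$. Each resulting cycle is shorter than $\sigma$. The sum of these cycles minus $\tau$ is a circulation supported on $\sigma$, so it equals $q\sigma$ for an integer $q\ge-1$. Their total weight is thus $(1+q)W\ge0$. One of them has nonnegative weight, contrary to the choice of $\sigma$.

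Define $\pi'=(B_i')$ by moving each $k\in K$ to block $i(\sigma(k))$. By the preceding paragraph, the determinant of each matrix
$$\mathbf C_i=(C_{kj})_{k\in B_i'\setminus B_i,\ j\in B_i\setminus B_i'}$$
has exactly one nonzero term. Hence $\pi'$ is a partition into bases. Its weight is $\omega(\pi)+W$, so it is a maximizer.

Take $i$ with $B_i'\ne B_i$. Some row of $\mathbf C_i$ has only one nonzero entry. Otherwise, after placing the nonzero term on the diagonal, we could follow off-diagonal nonzero entries around a cycle and obtain a second nonzero term. If $V(B_i\setminus B_i')=V(B_i'\setminus B_i)$, this row would give the full expansion of some $\mathbf v_k$, making it parallel to another $\mathbf v_j$. That is impossible, so $\pi$ and $\pi'$ are separated. □

Theorem 4 applies with $p=2$ to the Gaussian and all its derivatives, and, along the imaginary axis, to the error function.

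The arguments also cover output weights of any degree $q\ge1$. Let $\phi(\mathbf x)$ be the vector of the $D=\binom{n+q}{q}$ monomials of degree at most $q$. Let $\mathbf G^{(q)}$ be the matrix with blocks $g(\theta_i\cdot\mathbf v_k)\phi(\mathbf x_k)^{\mathrm T}$.

**Corollary 1.** The following hold for almost all admissible hidden parameters.

(a) If $g$ is not meromorphic and the inputs are distinct, then $\operatorname{rank}\mathbf G^{(q)}$ is given by (2), with $V(S)=\operatorname{span}\{\phi(\mathbf x_k):k\in S\}$.

(b) Suppose that every set of at most $D$ of the vectors $\phi(\mathbf x_k)$ is independent. If $g$ is entire and not a polynomial, or has distinct finite limits at $\pm\infty$, then $\operatorname{rank}\mathbf G^{(q)}=\min\{N,LD\}$.

*Proof.* The proofs of (4) and Theorem 2 allow arbitrary vectors as the factors of $h_{ik}$ in (3). This gives (a).

For (b), we may therefore assume that $g$ is meromorphic and, as before, that $N=LD$. If $g$ is entire and not a polynomial, Case 1 of Theorem 3 applies with blocks of size $D$.

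Otherwise, name the two limits $\alpha,\beta$ so that $\beta\ne0$, and use the same consecutive blocks. Let the input weights tend to infinity along $\mathbf u$ or $-\mathbf u$, with the threshold of node $i$ just below block $i$. The output of node $i$ on block $j$ then tends to $H_{ji}$, where $H_{ji}=\beta$ for $j\ge i$ and $H_{ji}=\alpha$ for $j<i$. So $\mathbf G^{(q)}$ tends to an invertible block diagonal matrix times $\mathbf H\otimes\mathbf I_D$. Since $\det\mathbf H=\beta(\beta-\alpha)^{L-1}\ne0$, Lemma 3 applies. □

Finally, the width-doubling device of [5,9,10] transfers Theorem 3 to standard networks.

**Corollary 2.** Let $f$ be smooth and not a polynomial. A standard SLFN with activation $f$ and $2\lceil N/(n+1)\rceil$ tunable hidden nodes fits arbitrary scalar targets on any $N$ inputs in general position.

*Proof.* Put $L=\lceil N/r\rceil$ and $F(\theta)=\big(\sum_{i=1}^L f(\theta_i\cdot\mathbf v_k)\big)_k$. The Jacobian of $F$ is the matrix $\mathbf G$ for $g=f'$. By Theorem 3, it has rank $N$ at some $\theta^0$, so the image of $F$ contains a neighbourhood of $F(\theta^0)$. Given targets $\mathbf t\in\mathbf R^N$, choose $\epsilon>0$ and $\theta$ with $F(\theta)-F(\theta^0)=\epsilon\mathbf t$. Use the nodes $\theta_i$ and $\theta_i^0$ with output weights $1/\epsilon$ and $-1/\epsilon$, respectively. □

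## 5 Conclusions

A GSLFN with $L$ random hidden nodes learns any $L(n+1)$ samples with inputs in general position. Among smooth activations, this holds for all $L$ exactly when the activation is not a polynomial. For the activations of Theorems 2 and 4, the answer is complete for all distinct inputs: every target can be learned if and only if the inputs split into $L$ affinely independent sets.

The exponential shows that this last criterion has exceptions among the remaining meromorphic activations, and we have not classified them. Our results concern exact rank and give no bound on the condition number of $\mathbf G$.
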